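# A Short Proof of the Worst-Case Shock Formula for Financial Networks

Claude

*Autonomous unpublished manuscript*

Ahn, Chen, and Kim (2024) express the worst-case total shock to a target bank in a partially observed Eisenberg-Noe network as the value of a mixed-integer linear program. We give a short, self-contained proof under their standing assumptions on bankruptcy costs and shock sizes. It consists of one summation identity and a maximum principle, and it needs no linear programming duality theorem, extreme-point analysis, or Markov chain. The formula holds whenever the target banks are solvent under every admissible network. Without that hypothesis, the program still gives the worst-case shock transmitted through non-target banks and identifies the worst-case default event exactly. Our statement restores one term to the original constraints, which is necessary when a liability to the target is known only through a positive lower bound.

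*Key words*: Eisenberg-Noe model; Shock propagation; Network uncertainty; Mixed-integer linear programming

## 1. Introduction

A bank's solvency depends on the payments of its debtors, which depend in turn on the payments of theirs. The model of Eisenberg and Noe (2001), extended by Glasserman and Young (2015) to include shocks and bankruptcy costs, resolves this circularity when all interbank liabilities are known. A regulator, however, usually observes only some of them. Ahn et al. (2024) therefore ask how large the total shock to a target bank can be over all networks consistent with the observations. Their main result, Theorem 1, answers this with a mixed-integer linear program (MILP), on which their estimates of default probabilities and risk capital rest.

Their proof, the only one we know, has two layers. The first represents the total shock in a fixed network as a linear program. It uses the optimization characterization of clearing payments, a classification of extreme points, two lattice arguments, and strong duality. It is written for zero bankruptcy costs, with positive costs referred to Ahn (2020). The second layer bounds the variables through an absorbing Markov chain on twice as many states as there are banks. It then eliminates the unknown liabilities by solving a linear program for each row.

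Several earlier ideas help shorten this route. Ahn and Capponi (2026, Proposition 1) characterize the default of a single bank, in a known network with fire sales, through a fictitious system in which that bank pays in full. We use the same device for a group of banks. The weights that we attach to defaulting banks are those of Ahn et al. (2024), and they are close relatives of the sensitivities of Liu and Staum (2010) and the threat index of Demange (2018). We also keep two ideas of Ahn et al. (2024): treating rows separately, and selecting a maximum with binary variables. The former is familiar from interval linear inequalities (Gerlach 1981, Hladík 2013).

The formula itself is due to Ahn et al. (2024). This paper contributes the following.

1. **One identity for a fixed network.** Multiplying the clearing equations by the weights and summing replaces the entire first layer, with or without bankruptcy costs. This is the usual complementary slackness computation. Since the defaulting banks supply an explicit optimizer, no duality theorem or description of extreme points is needed.
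2. **A direct treatment of uncertainty.** Looking at the largest weight replaces the Markov chain. The elimination of the unknown liabilities then reduces to two elementary inclusions. The only outside facts in the whole proof are the contraction principle and the geometric series.
3. **The exact scope of the formula.** Two small examples show that one of the original constraints needs an additional term, and that solvency under the true network alone is not a sufficient hypothesis.¹

Section 2 sets up the problem. Section 3 treats a fixed network, and Section 4 states the theorem and gives the examples. Section 5 concludes. The proofs appear in the supplement that follows the references.

## 2. Problem Formulation

Let $\mathcal N=\{1,\dots,n\}$. Vectors are columns, and $u^+=\max\{u,0\}$ is applied entrywise. For a matrix $\mathbf M$, we write $\mathbf M_{\mathcal I}$ for the principal submatrix on $\mathcal I$ and $\mathbf M_{\mathcal I,i}$ for column $i$ restricted to $\mathcal I$. The identity matrix is $\mathbf I$.

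### 2.1. The Model and Assumptions

Bank $k\in\mathcal N$ has total liabilities $\bar p_k$ and external assets $c_k$, which suffer a shock $x_k$. The matrix $\mathbf A=(a_{jk})\ge 0$ records the fraction of bank $j$'s liabilities owed to bank $k$, and its row sums are $\beta_j$. The initial net worth of bank $k$ is $w_k=c_k+\sum_j a_{jk}\bar p_j-\bar p_k$. With a bankruptcy cost multiplier $\eta\ge0$, the clearing payments satisfy

$$p_k=\min\Big\{\bar p_k,\ \big(\bar p_k-(1+\eta)u_k\big)^+\Big\},\qquad u_k:=\bar p_k-c_k+x_k-\sum_j a_{jk}p_j. \tag{1}$$

We call $u_k$ the *deficit* of bank $k$. Only two of the four standing conditions of Ahn et al. (2024) are needed.

ASSUMPTION 1. (a) $\gamma:=(1+\eta)\max_j\beta_j<1$.

(b) $x_k\le c_k-\eta\bar p_k/(1+\eta)$ *for every* $k$.

Throughout, put $\mathbf y=\mathbf x-\mathbf w$ and $\mathbf B=(B_{jk})=(1+\eta)\mathbf A$. Item (b) gives $(1+\eta)u_k\le\bar p_k$, so (1) yields $\bar{\mathbf p}-\mathbf p=(1+\eta)\mathbf u^+$. Since $\mathbf u=\mathbf y+\mathbf A^\top(\bar{\mathbf p}-\mathbf p)$, we obtain

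$$\mathbf u=\mathbf y+\mathbf B^\top\mathbf u^+. \tag{2}$$

Bank $k$ is *solvent*, meaning $p_k=\bar p_k$, exactly when $u_k\le0$.

Ahn et al. (2024) hold $\mathbf w$ fixed when the network varies. Accordingly, solvency under a candidate matrix $\mathbf A$ means that $u_k\le0$ in (2). Item (b) has no further role: with solvency read from (2), the results below hold for all $\mathbf x\in\mathbb R^n$.

### 2.2. The Worst-Case Total Shock

Fix a bank $i$. For $\mathcal I\subset\mathcal N\setminus\{i\}$, define $\boldsymbol\zeta^{\mathcal I}\in\mathbb R^n$ by

$$\zeta^{\mathcal I}_i=1,\qquad \boldsymbol\zeta^{\mathcal I}_{\mathcal I}=(\mathbf I-\mathbf B_{\mathcal I})^{-1}\mathbf B_{\mathcal I,i},\qquad \zeta^{\mathcal I}_k=0\ \text{ otherwise}. \tag{3}$$

By Assumption 1-(a), the inverse exists and equals $\sum_{m\ge0}\mathbf B_{\mathcal I}^m$. Thus $\boldsymbol\zeta^{\mathcal I}\ge\mathbf 0$, and $\zeta^{\mathcal I}_j=(\mathbf B\boldsymbol\zeta^{\mathcal I})_j$ for $j\in\mathcal I$. For $\mathcal S\subset\mathcal N\setminus\{i\}$, the *shock to bank $i$ through $\mathcal S$* is

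$$\Phi_i^{\mathcal S}(\mathbf x;\mathbf A):=x_i+\max_{\mathcal I\subset\mathcal S}\sum_{j\ne i}\zeta_j^{\mathcal I}(x_j-w_j)=w_i+\max_{\mathcal I\subset\mathcal S}\mathbf y^\top\boldsymbol\zeta^{\mathcal I}. \tag{4}$$

The *total shock*, as defined in equation (5) of Ahn et al. (2024), is $\Phi_i:=\Phi_i^{\mathcal N\setminus\{i\}}$. Given a set $\mathcal T$ of target banks and a set $\mathcal A$ of admissible matrices, the problem is to compute

$$\overline\Phi_i(\mathbf x):=\max_{\mathbf A\in\mathcal A}\Phi_i(\mathbf x;\mathbf A),\qquad i\in\mathcal T.$$

## 3. Shock Propagation in a Fixed Network

For $\mathcal S\subset\mathcal N$, consider the fictitious system in which all banks outside $\mathcal S$ pay in full:

$$u_k=y_k+\sum_{j\in\mathcal S}B_{jk}u_j^+,\qquad k\in\mathcal N. \tag{5}$$

The rows of $\mathbf B$ sum to at most $\gamma$, so the right-hand side is a $\gamma$-contraction in the $\ell^1$ norm. Hence (5) has a unique solution $\mathbf u^{\mathcal S}$. In particular, $\mathbf u^{\mathcal N}$ is the unique solution of (2). For $i\notin\mathcal S$, let

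$$\mathsf P_i(\mathcal S;\mathbf A):=\big\{\boldsymbol\zeta\in\mathbb R^n_+\ \big|\ \zeta_i=1,\ \ \zeta_j\le(\mathbf B\boldsymbol\zeta)_j\ \text{for } j\in\mathcal S,\ \ \zeta_k=0\ \text{for } k\notin\mathcal S\cup\{i\}\big\}. \tag{6}$$

LEMMA 1. *Suppose that Assumption 1-(a) holds, and let $\mathcal S\subset\mathcal N$.*

(a) *For every $i\notin\mathcal S$,*

$$\Phi_i^{\mathcal S}(\mathbf x;\mathbf A)=w_i+u_i^{\mathcal S}=w_i+\max_{\boldsymbol\zeta\in\mathsf P_i(\mathcal S;\mathbf A)}\mathbf y^\top\boldsymbol\zeta. \tag{7}$$

(b) *All banks outside $\mathcal S$ are solvent if and only if $u_k^{\mathcal S}\le0$ for all $k\notin\mathcal S$. In that case, $\mathbf u^{\mathcal S}=\mathbf u^{\mathcal N}$.*

Thus the shock through $\mathcal S$, less the bank's net worth, is simply its deficit in the fictitious system. Taking $\mathcal S=\mathcal N\setminus\{i\}$ shows that bank $i$ is solvent exactly when $\Phi_i\le w_i$, which is Lemma 1 of Ahn et al. (2024). Taking $\mathcal S=\mathcal T^{\rm c}$ turns the right-hand side of (7) into their linear program (7).

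## 4. Shock Propagation under Network Uncertainty

### 4.1. Main Result

The row sums $\beta_j$ are known. The entries indexed by a set $\mathcal K$ are known exactly, and those indexed by a disjoint set $\widetilde{\mathcal K}$ have known positive lower bounds. Let $\underline a_{jk}\ge 0$ denote the known value or bound, with $\underline a_{jk}=0$ outside $\mathcal K\cup\widetilde{\mathcal K}$. The uncertainty set is

$$\mathcal A=\Big\{\mathbf A\ \Big|\ \sum_k a_{jk}=\beta_j\ \ \forall j,\quad a_{jk}\ge\underline a_{jk}\ \ \forall (j,k),\quad a_{jk}=\underline a_{jk}\ \ \forall(j,k)\in\mathcal K\Big\}. \tag{8}$$

It is nonempty because it contains the true network. Its members are obtained from $(\underline a_{jk})$ by distributing, separately in each row $j$, the *free mass* $\tilde\beta_j:=\beta_j-\sum_k\underline a_{jk}\ge0$ over the *free positions* $\mathcal F_j:=\{k\mid(j,k)\notin\mathcal K\}$.

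Fix $i\in\mathcal T$. Following Ahn et al. (2024), we divide the banks $j\in\mathcal T^{\rm c}$ into three groups:

- $j\in\mathcal G_1^i$ if $i\notin\mathcal F_j$ and $\mathcal F_j\cap\mathcal T^{\rm c}=\emptyset$;
- $j\in\mathcal G_2^i$ if $i\in\mathcal F_j$;
- $j\in\mathcal G_3^i$ if $i\notin\mathcal F_j$ and $\mathcal F_j\cap\mathcal T^{\rm c}\ne\emptyset$.

With $L_j(\boldsymbol\zeta):=\underline a_{ji}+\sum_{k\in\mathcal T^{\rm c}}\underline a_{jk}\zeta_k$, the constraints on $(\zeta_j)_{j\in\mathcal T^{\rm c}}$ are

$$0\le\zeta_j\le(1+\eta)L_j(\boldsymbol\zeta)\quad\text{for } j\in\mathcal G_1^i, \tag{9}$$

$$0\le\zeta_j\le(1+\eta)\big(L_j(\boldsymbol\zeta)+\tilde\beta_j\big)\quad\text{for } j\in\mathcal G_2^i, \tag{10}$$

$$0\le\zeta_j\le(1+\eta)\Big(L_j(\boldsymbol\zeta)+\tilde\beta_j\max_{l\in\mathcal F_j\cap\mathcal T^{\rm c}}\zeta_l\Big)\quad\text{for } j\in\mathcal G_3^i. \tag{11}$$

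THEOREM 1. *Suppose that Assumption 1-(a) holds and that $\mathcal A$ is given by* (8). *Let $\mathbf x\in\mathbb R^n$ and $i\in\mathcal T$.*

(a) *The function $x_i+\sum_{j\in\mathcal T^{\rm c}}\zeta_j(x_j-w_j)$ attains a maximum $V_i(\mathbf x)$ subject to* (9)–(11), *and*

$$V_i(\mathbf x)=\max_{\mathbf A\in\mathcal A}\Phi_i^{\mathcal T^{\rm c}}(\mathbf x;\mathbf A).$$

(b) *If, at the shock $\mathbf x$, all banks in $\mathcal T$ are solvent under every $\mathbf A\in\mathcal A$, then $\overline\Phi_i(\mathbf x)=V_i(\mathbf x)$.*

(c) *A vector satisfying* (9) *and* (10) *satisfies* (11) *if and only if there are $z_{jl}\in\{0,1\}$ such that, for every $j\in\mathcal G_3^i$,*

$$\begin{cases}0\le\zeta_j\le(1+\eta)\big(L_j(\boldsymbol\zeta)+\tilde\beta_j\zeta_l+1-z_{jl}\big)\quad\text{for } l\in\mathcal F_j\cap\mathcal T^{\rm c};\\[2pt] \sum_{l\in\mathcal F_j\cap\mathcal T^{\rm c}}z_{jl}=1.\end{cases} \tag{12}$$

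*Hence $V_i(\mathbf x)$ is the value of an MILP.*

Parts (b) and (c) are Theorem 1 of Ahn et al. (2024), with the correction to (10) explained in Section 4.2. Their solvency hypothesis can also be read as a convention that the total shock is computed from the linear program (7) with $\mathcal S=\mathcal T^{\rm c}$ at every shock. Part (a) covers that reading. It also justifies using the MILP in a simulation, where solvency is not known in advance.

COROLLARY 1. *Suppose that Assumption 1-(a) holds and that $\mathcal A$ is given by* (8). *For every $\mathbf x$, some bank in $\mathcal T$ defaults under some $\mathbf A\in\mathcal A$ if and only if $\max_{i\in\mathcal T}\{V_i(\mathbf x)-w_i\}>0$.*

### 4.2. Comparison with the Original Statement

**Lower bounds on liabilities to the target.** Constraints (9), (11), and (12) are the original ones, with the same numbers. The original (10) lacks the summand $\underline a_{ji}$ of $L_j$. The two versions agree unless $(j,i)\in\widetilde{\mathcal K}$ for some $j\in\mathcal T^{\rm c}$. In particular, they agree for every type of information in Section 4.2 of Ahn et al. (2024) except link information. In general, the summand cannot be dropped.

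EXAMPLE 1. Let $n=2$, $\mathcal T=\{2\}$, and $\eta=0$. For both banks, let $\bar p_k=4$, $c_k=3$, $w_k=1$, and $\beta_k=1/2$. The diagonal is known to be zero, and each off-diagonal entry has lower bound $1/4$. The only admissible matrix has $a_{12}=a_{21}=1/2$.

At $\mathbf x=(2,0)^\top$, the deficits are $(1,-1/2)$, so bank 2 is solvent and $\overline\Phi_2(\mathbf x)=1/2$. Constraint (10) reads $0\le\zeta_1\le1/4+1/4$ and gives this value. Without $\underline a_{12}$, it gives $1/4$.

**The solvency hypothesis.** The original statement does not name the networks under which the targets are solvent. Its proof applies the hypothesis to every admissible network, as part (b) does. Solvency under the true network alone would not suffice.

EXAMPLE 2. Let $n=4$, $\mathcal T=\{1,2\}$, and $\eta=0$, with $\bar p_k=8$ and $w_k=1$ for all $k$. The nonzero entries of the true matrix are $a_{21}=1/2$ and $a_{32}=a_{34}=1/4$, so $\mathbf c=(5,7,9,7)^\top$. Only $a_{32}$ and $a_{34}$ are unknown, and $\widetilde{\mathcal K}=\emptyset$.

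At $\mathbf x=(0,0,4,0)^\top$, the true deficits are $(-1,-1/4,3,-1/4)$, so both targets are solvent. For $i=1$, the constraints force $\zeta_4=0$ and then $\zeta_3=0$, so $V_1(\mathbf x)=0$. However, the admissible matrix with $a_{32}=1/2$ has $\boldsymbol\zeta^{\{2,3\}}=(1,1/2,1/4,0)^\top$, which gives $\overline\Phi_1(\mathbf x)\ge1/4$. Bank 2 defaults under that matrix, and Corollary 1 detects this through $V_2(\mathbf x)=3/2>w_2$.

## 5. Conclusion

The worst-case shock formula follows from two observations. In a fixed network, a weighted sum of the deficit equations bounds the objective, and the defaulting banks attain the bound. Across networks, no bank carries more weight than the target, so each bank's free mass should go to the target when it can and to the heaviest available bank otherwise. The second observation relies on the rows of (8) varying independently. The argument therefore does not cover uncertainty sets that also fix column sums.

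## Endnotes

1. All references to statements and equation numbers of Ahn et al. (2024) concern the authors' manuscript and its online supplement. We have not checked whether the typeset article differs on these two points.

## References

Ahn D (2020) Shock amplification in financial networks with applications to the CCP feasibility. *Quantitative Finance* 20(7):1045–1056.

Ahn D, Capponi A (2026) Efficient Monte Carlo valuation of corporate bonds in financial networks. Preprint, arXiv:2602.12770.

Ahn D, Chen N, Kim KK (2024) Robust risk quantification via shock propagation in financial networks. *Operations Research*, doi:10.1287/opre.2020.0722.

Demange G (2018) Contagion in financial networks: A threat index. *Management Science* 64(2):955–970.

Eisenberg L, Noe TH (2001) Systemic risk in financial systems. *Management Science* 47(2):236–249.

Gerlach W (1981) Zur Lösung linearer Ungleichungssysteme bei Störung der rechten Seite und der Koeffizientenmatrix. *Mathematische Operationsforschung und Statistik, Series Optimization* 12:41–43.

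Glasserman P, Young HP (2015) How likely is contagion in financial networks? *Journal of Banking & Finance* 50:383–399.

Hladík M (2013) Weak and strong solvability of interval linear systems of equations and inequalities. *Linear Algebra and its Applications* 438(11):4156–4165.

Liu M, Staum J (2010) Sensitivity analysis of the Eisenberg-Noe model of contagion. *Operations Research Letters* 38(5):489–491.

# Supplement

## Appendix EC.1: Proofs

### EC.1.1. Proof of Lemma 1

(a) Write $\mathbf u=\mathbf u^{\mathcal S}$ and let $\boldsymbol\zeta\in\mathsf P_i(\mathcal S;\mathbf A)$. Multiplying (5) by $\zeta_k$ and summing over $k$ gives

$$u_i-\mathbf y^\top\boldsymbol\zeta=\sum_{j\in\mathcal S}\big((\mathbf B\boldsymbol\zeta)_j\,u_j^+-\zeta_ju_j\big).$$

Every summand is nonnegative because $0\le\zeta_j\le(\mathbf B\boldsymbol\zeta)_j$. The set $\mathsf P_i(\mathcal S;\mathbf A)$ contains $\boldsymbol\zeta^{\mathcal I}$ for each $\mathcal I\subset\mathcal S$, and the choice $\mathcal I=\{j\in\mathcal S\mid u_j>0\}$ makes every summand zero. Hence the maxima of $\mathbf y^\top\boldsymbol\zeta$ in (4) and (7) both equal $u_i$.

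(b) Equations (2) and (5) coincide on vectors that are nonpositive outside $\mathcal S$. If either $\mathbf u^{\mathcal N}$ or $\mathbf u^{\mathcal S}$ is such a vector, it solves both equations, and uniqueness gives $\mathbf u^{\mathcal N}=\mathbf u^{\mathcal S}$. □

### EC.1.2. Proof of Theorem 1

Extend $(\zeta_j)_{j\in\mathcal T^{\rm c}}$ by $\zeta_i=1$ and $\zeta_k=0$ for $k\in\mathcal T\setminus\{i\}$. The objective becomes $w_i+\mathbf y^\top\boldsymbol\zeta$. For $\mathbf A\in\mathcal A$ and $j\in\mathcal T^{\rm c}$,

$$(\mathbf B\boldsymbol\zeta)_j=(1+\eta)\Big(L_j(\boldsymbol\zeta)+\sum_{k\in\mathcal F_j}(a_{jk}-\underline a_{jk})\zeta_k\Big), \tag{EC.1}$$

where the coefficients in the last sum are nonnegative and add up to $\tilde\beta_j$. We claim that

$$\boldsymbol\zeta\text{ satisfies (9)–(11)}\iff\boldsymbol\zeta\in\mathsf P_i(\mathcal T^{\rm c};\mathbf A)\text{ for some }\mathbf A\in\mathcal A. \tag{EC.2}$$

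Suppose that (9)–(11) hold. Place the free mass of row $j$ on $i$ if $j\in\mathcal G_2^i$, and on a maximizing $l$ in (11) if $j\in\mathcal G_3^i$. Fill the other rows in any admissible way. Then (EC.1) equals the upper bound imposed on $\zeta_j$, so $\boldsymbol\zeta\in\mathsf P_i(\mathcal T^{\rm c};\mathbf A)$.

Conversely, let $\boldsymbol\zeta\in\mathsf P_i(\mathcal T^{\rm c};\mathbf A)$ and $M=\max_k\zeta_k\ge1$. For $j\in\mathcal T^{\rm c}$, we have $\zeta_j\le(\mathbf B\boldsymbol\zeta)_j\le\gamma M<M$. The maximum is therefore attained in $\mathcal T$, and so

$$\max_k\zeta_k=1. \tag{EC.3}$$

Thus, for $k\in\mathcal F_j$, the weight $\zeta_k$ is zero if $j\in\mathcal G_1^i$, at most $1$ if $j\in\mathcal G_2^i$, and at most $\max_{l\in\mathcal F_j\cap\mathcal T^{\rm c}}\zeta_l$ if $j\in\mathcal G_3^i$. Substituting into (EC.1) gives (9)–(11) and proves the claim.

(a) The feasible set of (9)–(11) is closed and contains the point with $\zeta_j=0$ on $\mathcal T^{\rm c}$. It is bounded by (EC.2) and (EC.3), so the maximum is attained. Maximize $w_i+\mathbf y^\top\boldsymbol\zeta$ over both sides of (EC.2) and apply (7).

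(b) For each $\mathbf A\in\mathcal A$, Lemma 1-(b) gives $\mathbf u^{\mathcal T^{\rm c}}=\mathbf u^{\mathcal N}=\mathbf u^{\mathcal N\setminus\{i\}}$. Hence $\Phi_i^{\mathcal T^{\rm c}}=\Phi_i$ by (7), and (a) applies.

(c) The inequality in (12) with $z_{jl}=1$ implies (11). Conversely, given (9)–(11), set $z_{jl}=1$ at one maximizing $l$ and $z_{jl}=0$ elsewhere. The selected inequality is (11). Each of the others has a right-hand side of at least $1$, so it holds by (EC.3). □

### EC.1.3. Proof of Corollary 1

By Lemma 1 with $\mathcal S=\mathcal T^{\rm c}$, some target defaults under $\mathbf A$ exactly when $\Phi_i^{\mathcal T^{\rm c}}(\mathbf x;\mathbf A)>w_i$ for some $i\in\mathcal T$. By Theorem 1-(a), this happens for some $\mathbf A\in\mathcal A$ exactly when $V_i(\mathbf x)>w_i$ for some $i\in\mathcal T$. □
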